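\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cV}{\mathcal V}

\begin{document}
\title{\bf The Almost Sure Phase Transition of the Largest Eigenvalue in Spiked Population Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Baik and Silverstein found the almost sure limits of the sample eigenvalues of a spiked model whose data matrices are corners of one infinite array. For a single spike and real or complex sub-Gaussian samples, we find the exact rate of this convergence for the largest eigenvalue, below, at and above the critical value. We also show that along a sample path the critical value splits into two explicit thresholds, at distance of order $(\log n/n)^{1/3}$ on either side of it. At the lower one the spike starts to raise the upward excursions of the largest eigenvalue. At the upper one this eigenvalue leaves the Marchenko--Pastur support for good.
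\end{abstract}

\section{Introduction}

Suppose that $n$ samples are drawn from a $p$-dimensional population whose covariance matrix has one eigenvalue $\alpha\ge1$ and all others equal to $1$. This is the simplest of Johnstone's spiked models \cite{J}. Put
\[
 b(c)=(1+\sqrt c)^2,\qquad \psi_c(\alpha)=\alpha+\frac{c\alpha}{\alpha-1}.
\]
Baik and Silverstein \cite{BS} proved that, as $p/n\to c$, the largest sample eigenvalue $s_1^{(p)}$ tends almost surely to $b(c)$ if $\alpha\le1+\sqrt c$, and to $\psi_c(\alpha)$ otherwise. Its limiting distributions have been studied in \cite{BBP,P,BY,BV} and many later papers.

A limiting distribution describes one large matrix. The theorem of \cite{BS} describes a whole sequence of them, cut from a single data set to which variables and samples keep being added. We ask about this sequence. How far from its limit does $s_1^{(p)}$ stray infinitely often? And how strong must the spike be for the separated eigenvalue to appear and \emph{never fall back} into the Marchenko--Pastur support?

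With $\beta=1$ for real and $\beta=2$ for complex samples, the answer to the second question is
\[
 \alpha=1+\sqrt c+c^{1/6}(1+\sqrt c)^{2/3}\Bigl(\frac{2\log n}{\beta n}\Bigr)^{1/3}.
\]
The answer to the first involves another threshold, which lies \emph{below} $1+\sqrt c$.

Without a spike, results of this type are called laws of fractional logarithm. For the minors of the Gaussian unitary ensemble, Paquette and Zeitouni \cite{PZ} found the upper limit, and Baslingker, Basu, Bhattacharjee and Krishnapur \cite{BBBK} found the lower one. Bao, Cipolloni, Erd\H os, Henheik and Kolupaiev \cite{BCEHK1,BCEHK2} treated Wigner matrices, and Yang \cite{Y} treated nested complex sample covariance matrices. We know of no earlier result of this kind with a spike.

\subsection{Model}

Let $Z_{ij}$, $i,j\ge1$, be i.i.d.\ sub-Gaussian variables with $\EE Z_{11}=0$ and $\EE|Z_{11}|^2=1$. They are either real ($\beta=1$), or complex with $\EE Z_{11}^2=0$ ($\beta=2$). Fix $c>0$, $c\ne1$, and let $n=n(p)$ be nondecreasing with $n(p)=p/c+O(1)$. Write $c_p=p/n$. Let $Z_p$ be the $p\times n$ corner of the array, and let $s_1^{(p)}$ be the largest eigenvalue of
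\[
 B_p=\frac1nT_p^{1/2}Z_pZ_p^*T_p^{1/2},\qquad T_p=\diag(\alpha_p,1,\dots,1),\quad \alpha_p\ge1 .
\]
We measure the eigenvalue and the spike in the usual units:
\[
 \sigma_p=\frac{(1+\sqrt{c_p})^{4/3}}{c_p^{1/6}n^{2/3}},\qquad
 X_p=\frac{s_1^{(p)}-b(c_p)}{\sigma_p},\qquad
 w_p=\frac{n^{1/3}(\alpha_p-1-\sqrt{c_p})}{c_p^{1/6}(1+\sqrt{c_p})^{2/3}} .
\]

\subsection{Results}

For $\omega\in[-\infty,\infty)$ and $x\ge0$, set $\omega_+=\max(\omega,0)$ and
\[
 I_\omega(x)=\begin{cases}\frac23x^{3/2}-\omega x+\frac13\omega^3,&\sqrt x\ge-\omega,\\[2pt]
 \frac43x^{3/2},&\sqrt x\le-\omega.\end{cases}
\]
This function decreases from $\omega_+^3/3$ to $0$ on $[0,\omega_+^2]$, and then increases to infinity. So the equation
\[
 I_\omega(x)=\frac2{3\beta}
\]
has one solution $x_+(\omega)>\omega_+^2$. It has a second solution $x_-(\omega)\in[0,\omega^2)$ exactly when $\omega\ge\omega^*:=(2/\beta)^{1/3}$.

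\begin{thm}[case of a spike near or below $1+\sqrt c$]\label{thm1}
Assume that $w_p/(\log p)^{1/3}\to\omega\in[-\infty,\infty)$. Then the following statements hold almost surely.
\begin{itemize}
\item For every $\omega$,
\[
 \limsup_{p\to\infty}\frac{X_p}{(\log p)^{2/3}}=x_+(\omega).
\]
\item If $\omega<\omega^*$,
\[
 \liminf_{p\to\infty}\frac{X_p}{(\log p)^{1/3}}=-\Bigl(\frac8\beta-4\omega_+^3\Bigr)^{1/3}.
\]
\item If $\omega\ge\omega^*$,
\[
 \liminf_{p\to\infty}\frac{X_p}{(\log p)^{2/3}}=x_-(\omega).
\]
\end{itemize}
\end{thm}

Thus $s_1^{(p)}>b(c_p)$ for all large $p$ if $\omega>\omega^*$, and $s_1^{(p)}<b(c_p)$ infinitely often if $\omega<\omega^*$. The other threshold is $\omega_*=-(2\beta)^{-1/3}$. Indeed,
\[
 \tfrac43x^{3/2}-I_\omega(x)=\tfrac13(\sqrt x+\omega)^2(2\sqrt x-\omega)\qquad(\sqrt x\ge-\omega),
\]
so $x_+(\omega)$ equals $(2\beta)^{-2/3}$ for $\omega\le\omega_*$ and is strictly larger for $\omega>\omega_*$.

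For a fixed spike, as in \cite{BS}, we obtain the rate of convergence in all cases.

\begin{thm}[case $\alpha\le1+\sqrt c$]\label{thm2}
Let $\alpha_p=\alpha\in[1,1+\sqrt c]$ be fixed. Almost surely,
\[
 \liminf\frac{X_p}{(\log p)^{1/3}}=-\Bigl(\frac8\beta\Bigr)^{1/3},\qquad
 \limsup\frac{X_p}{(\log p)^{2/3}}=\begin{cases}(2\beta)^{-2/3},&\alpha<1+\sqrt c,\\ \beta^{-2/3},&\alpha=1+\sqrt c.\end{cases}
\]
\end{thm}

\begin{thm}[case $\alpha>1+\sqrt c$]\label{thm3}
Let $\alpha_p=\alpha>1+\sqrt c$ be fixed. Put $\psi'=1-c/(\alpha-1)^2$ and $\kappa_4=\EE|Z_{11}|^4-1-2/\beta$. For either sign, almost surely,
\[
 \limsup_{p\to\infty}\ \pm\sqrt{\frac n{2\log\log n}}\,\bigl(s_1^{(p)}-\psi_c(\alpha)\bigr)
 =\alpha\sqrt{\psi'\,\bigl(2/\beta+\kappa_4\psi'\bigr)} .
\]
\end{thm}

\subsection{Discussion}

Neither threshold is visible in the limiting distributions. For Gaussian samples, $X_p$ has the Tracy--Widom limit whenever $w_p\to-\infty$ \cite{BV}. A spike with $\omega_*<\omega<0$ nevertheless changes the upper limit. For $0<\omega<\omega^*$, the eigenvalue is outside the support with probability tending to one, and yet it returns infinitely often. When $\alpha<1+\sqrt c$, the constants of Theorem \ref{thm2} agree with those for Wigner matrices \cite{BCEHK2}. The constant of Theorem \ref{thm3} is the standard deviation in the central limit theorem of \cite{P,BY}.

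As for Wigner minors \cite{PZ,BCEHK1}, the sequence $X_p$ forgets its past in about $p^{2/3}$ steps. An event of probability $p^{-\gamma}$ should therefore recur if $\gamma<1/3$, and not if $\gamma>1/3$. The difficulty is that the past must be forgotten even on such rare events.

We condition on all but the last $p^{2/3+\epsilon}$ rows. These rows are so few that they can be made Gaussian with a small \emph{relative} error, by a comparison that needs no cancellation. The past then acts only through its eigenvalues. By the strict concavity of $b$, the new top eigenvector is nearly orthogonal to each old eigenvector, apart from the one created by the spike. That one is handled by monotonicity in $\alpha$. This gives the decorrelation and the universality of the tails in one argument.

Several ingredients are borrowed. The smoothed counting function is from \cite{EYY}, and comparisons that retain small probabilities appear in \cite{EX}. Erasing rigid initial data with a small Gaussian component is the idea of \cite{LY}. Eigenvector decorrelation and a martingale estimate for short lags are used for Wigner minors in \cite{BCEHK1,BCEHK2}. Our Gaussian tail estimates use the variational method of \cite{RRV,BV}, and $I_\omega$ is the edge form of the large deviation rates for rank one deformations (compare \cite{M}).

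We do not treat several spikes, spike directions that move with $p$, or the range in which $\alpha_p\to1+\sqrt c$ with $\omega=+\infty$. The hypothesis $c\ne1$ is used only to quote rigidity for the whole spectrum.

Section \ref{sec:KY} collects the local laws that we need. Section \ref{sec:tails} determines the tails of $X_p$ for Gaussian samples, and Section \ref{sec:memory} determines its memory. The theorems are proved in Section \ref{sec:proof}.

\section{Results of A. Knowles and J. Yin}\label{sec:KY}

Write $L=\log p$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(p^{-D})$ for every $D$. By Markov's inequality, its conditional probability given any $\sigma$-field is then at least $1-p^{-D}$ w.o.p. We write $\xi\prec\zeta$, or $\xi=O_\prec(\zeta)$, if $|\xi|\le p^\delta\zeta$ w.o.p.\ for every $\delta>0$.

In this section $p,n$ are any integers with $c_p=p/n\to c$, and $Y$ is a $p\times n$ matrix. The entries of $\sqrt nY$ are independent, and each is either distributed as $Z_{11}$ or standard Gaussian with the same $\beta$. Let $T=\diag(\alpha,1,\dots,1)$ with $\alpha\ge1$ bounded, and let $s_1\ge s_2\ge\cdots$ be the eigenvalues of $Y^*TY$. For $z=E+i\eta$ set
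\[
 G(z)=\begin{pmatrix}-T^{-1}&Y\\Y^*&-z\end{pmatrix}^{-1}.
\]
Indices $i,j$ refer to the first block, $\mu,\nu$ to the second, and $a,a'$ to either. The index $1$ is the spiked row. The lower right block of $G$ is $R=(Y^*TY-z)^{-1}$, and the lower left block is $RY^*T$. For bounded $z$ we have $\|G\|\le C/\eta$, and
\begin{equation}\label{ward}
 \sum_\mu|G_{\mu a}|^2=\sum_\mu|G_{a\mu}|^2=\eta^{-1}\Im G_{aa}.
\end{equation}

A superscript $0$ means $\alpha=1$. Let $m(z)$ be the Stieltjes transform that solves $z=-1/m+c_p/(1+m)$. Put $b=b(c_p)$ and $\Pi=\diag(-(1+m)^{-1}I_p,\,mI_n)$. Then $m(\psi_{c_p}(\gamma))=-1/\gamma$ for $\gamma\ge1+\sqrt{c_p}$. In particular,
\begin{equation}\label{Pi}
 \Pi_{ii}(b)=-(1+c_p^{-1/2})=-b'(c_p),\qquad \Pi_{\mu\mu}(b)=-(1+\sqrt{c_p})^{-1}.
\end{equation}
Near $b$ we have $|m(z)-m(b)|\le C|z-b|^{1/2}$, and $\Im m\asymp\sqrt\eta$ if $|E-b|\le\eta$.

\begin{prop}[\cite{KY}, Theorems 3.6, 3.7 and 3.12; see also \cite{BEKYY}]\label{local}
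Fix $\delta>0$.
\begin{itemize}
\item[(a)] Uniformly for $|z-b|\le1/2$ and $\eta\ge n^{-3/4}$,
\[
 \max_{a,a'}|G^0_{aa'}-\Pi_{aa'}|\prec\sqrt{\frac{\Im m}{n\eta}}+\frac1{n\eta}.
\]
\item[(b)] For real $z\in[b+n^{-2/3+\delta},1/\delta]$, the same maximum is $O_\prec(n^{-1/2}(z-b)^{-1/4})$.
\item[(c)] For $l\le p\wedge n$, let $\gamma_l$ be the point above which the measure with transform $m$ has mass $(l-\frac12)/n$. Put $\hat l=\min(l,\,p\wedge n+1-l)$. Then $|s_l^0-\gamma_l|\prec n^{-2/3}\hat l^{-1/3}$.
\end{itemize}
\end{prop}

For the spiked matrix we have the interlacing $s_l^0\le s_l\le s^0_{l-1}$, and the following estimates.

\begin{lem}\label{spiked}
Fix $0<\delta<1/12$.
\begin{itemize}
\item[(i)] Let $\gamma\ge1+\sqrt{c_p}+n^{-1/3+\delta}$ be bounded, with $|\alpha-\gamma|\ge n^{-1/3}/C$. Then w.o.p.\ $s_1-\psi_{c_p}(\gamma)$ has the sign of $\alpha-\gamma$.
\item[(ii)] Let $\alpha\le1+\sqrt{c_p}+Ln^{-1/3}$. Then $|s_1-b|\prec n^{-2/3}$. Simultaneously for $|E-b|\le n^{-2/3+\delta}$ and $n^{-2/3-\delta}\le\eta\le n^{-2/3}$,
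\begin{equation}\label{entry}
 \max_{a,a'\ne1}|G_{aa'}(z)-\Pi_{aa'}(b)|\prec n^{-1/3+4\delta}.
\end{equation}
\end{itemize}
\end{lem}

\begin{proof}
We have $G^{-1}=(G^0)^{-1}+\vartheta e_1e_1^*$ with $\vartheta=1-1/\alpha$. For real $x>s_1^0$, the matrix $G^0(x)$ is negative definite, and so $x-s_1$ has the sign of $1+\vartheta G^0_{11}(x)$. At $x=\psi_{c_p}(\gamma)$, Proposition \ref{local}(b) gives
\[
 1+\vartheta G_{11}^0(x)=\frac{\gamma-\alpha}{\alpha(\gamma-1)}+O_\prec(n^{-1/3-\delta/2}).
\]
This proves (i). The first claim of (ii) follows, since $\delta$ is arbitrary and $s_1\ge s_1^0$.

For $z$ as in (ii), the entries of $G^0(z)-\Pi(b)$ are $O_\prec(n^{-1/3+\delta})$. At height $\eta_1=n^{-2/3+\delta}$, part (a) gives $\Im G^0_{11}\asymp\sqrt{\eta_1}$ w.o.p. The quantity $\eta^{-1}\Im G^0_{11}=\|R^0Y^*e_1\|^2$ decreases in $\eta$, so $\Im G_{11}^0(z)\ge n^{-1/3-2\delta}$. Hence, for $a,a'\ne1$,
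\[
 |G_{aa'}-G^0_{aa'}|=\frac{\vartheta|G^0_{a1}G^0_{1a'}|}{|1+\vartheta G^0_{11}|}\le\frac{|G^0_{a1}G^0_{1a'}|}{\Im G^0_{11}}\prec n^{-1/3+4\delta}.
\]
A union bound over a fine grid makes the estimate simultaneous in $z$.
\end{proof}

\section{Determination of the tails for Gaussian samples}\label{sec:tails}

In this section and the next we assume that, for large $p$,
\begin{equation}\label{regular}
 \text{either } w_p=\omega L^{1/3}\text{ with }\omega\in\mathbb R,\qquad\text{or }\alpha_p=1\text{ and }\omega=-\infty.
\end{equation}

\begin{prop}\label{tails}
For Gaussian samples,
\begin{align}
 \PP(X_p>xL^{2/3})&=p^{-\frac\beta2I_\omega(x)+o(1)},&&x>\omega_+^2,\label{T1}\\
 \PP(X_p\le xL^{2/3})&=p^{-\frac\beta2I_\omega(x)+o(1)},&&0<x<\omega_+^2,\label{T2}\\
 \PP(X_p\le-yL^{1/3})&=p^{-\frac\beta{24}(y^3+4\omega_+^3)+o(1)},&&y>0.\label{T3}
\end{align}
\end{prop}

The exponents are continuous, and $X_p$ is nondecreasing in $\alpha_p$. So the estimates persist if $w_p$ and the thresholds are changed by $O(1)$.

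\subsection{Reduction to a quadratic form}

Let $W$ be a standard Brownian motion. For compactly supported $f\in H^1[0,\infty)$, put $\int f^2dW=-2\int ff'W\,dt$ and
\[
 \cE(f)=w_pf(0)^2-\int f'^2-\int(t\wedge L^3)f^2+\frac2{\sqrt\beta}\int f^2\,dW .
\]
We write $\|f\|$ for the $L^2$ norm.

\begin{lem}\label{form}
Let $|x|\le L$. There is a coupling of $X_p$ and $W$, not depending on $x$, with the following properties.
\begin{itemize}
\item[(a)] W.o.p., if $X_p>x$, then $\cE(f)>x\|f\|^2-p^{-1/8}\|f\|_{H^1}^2$ for some $f\ge0$ supported in $[0,p]$.
\item[(b)] Let $f\ge0$ be deterministic, $L$-Lipschitz and supported in $[0,L]$. W.o.p., if $X_p\le x$, then $\cE(f)\le x\|f\|^2+p^{-1/8}$.
\end{itemize}
\end{lem}

\begin{proof}
Let $a_j=\sqrt n$ for odd $j$ and $a_j=\sqrt p$ for even $j$. Let $d_j=a_j^2-\lfloor j/2\rfloor$, and let $M+1$ be the first index at which $d_j=0$. Take independent $\chi_j\ge0$ such that $\beta\chi_j^2$ is chi-square with $\beta d_j$ degrees of freedom. By Householder reduction \cite{BV}, $\sqrt{ns_1}$ has the law of the largest eigenvalue of the Jacobi matrix with zero diagonal and off-diagonal $\sqrt{\alpha_p}\chi_1,\chi_2,\dots,\chi_M$. Set
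\[
 \Theta=\sqrt n+\sqrt p,\quad\rho=(n^{-1/2}+p^{-1/2})^{-1/3},\quad h_j=\frac\rho{a_j},\quad h=\frac{h_2+h_3}2=\frac1{2\rho^2}\asymp p^{-1/3}.
\]
Then $n\sigma_p=\Theta/\rho$ and $w_p=(\alpha_pn/\Theta-\sqrt n)/\rho$. Put $\lambda=(\Theta^2+\Theta x/\rho)^{1/2}$, and eliminate the first coordinate by a Schur complement. We find that $X_p\le x$ if and only if
\[
 \mathcal Q(v)=\tilde wv_1^2-\sum_{j=2}^{M+1}\frac{(v_j-v_{j-1})^2}{h_j}+\sum_{j=2}^M\frac2\rho(\chi_j-a_j)v_{j-1}v_j-\tilde xh\sum_{j=1}^Mv_j^2\le0
\]
for all $v\ge0$ with $v_{M+1}=0$. Here
\[
 \tilde w=\frac{\alpha_p\chi_1^2/\lambda-\sqrt n}\rho=w_p+O_\prec(p^{-1/6}),\qquad\tilde x=2\rho(\lambda-\Theta)=x+O_\prec(p^{-2/3}).
\]

Let $t_1=0$ and $t_j=t_{j-1}+h_j$, so that $|t_j-(j-1)h|\le h$. The quantile coupling gives independent standard normals $N_j$ with $\chi_j=\sqrt{d_j}+N_j/\sqrt{2\beta}+O_\prec(p^{-1/2})$ for $j\le p\wedge n$. By concavity of the square root,
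\begin{equation}\label{coef}
 \frac2\rho(\chi_j-a_j)\le\frac2{\sqrt\beta}\sqrt hN_j-h_j\bigl(t_j\wedge L^3+O_\prec(p^{-1/3})\bigr),
\end{equation}
with equality when $t_j\le L^3$. For $j>p\wedge n$ the left side is at most $-p^{1/3}/C$ w.o.p., so \eqref{coef} still holds. Realize $\sqrt hN_j$ as $W((j-1)h)-W((j-2)h)$.

Let $f$ and $\tilde W$ be piecewise linear, with $f(t_j)=v_j$ and $\tilde W(t_j)=W((j-1)h)$. The first sum in $\mathcal Q$ equals $\int f'^2$. In the second sum use \eqref{coef} and
\[
 h_jv_{j-1}v_j=\int_{t_{j-1}}^{t_j}\bigl(f^2-\tfrac13h_j^2f'^2\bigr).
\]
We have $\sup_{[0,p]}|\tilde W-W|\prec p^{-1/6}$, and the distribution function of $h\sum\delta_{t_j}$ is within $2h$ of $t$. Integration by parts therefore gives, simultaneously for all $v\ge0$,
\[
 \mathcal Q(v)\le\cE(f)-x\|f\|^2+O_\prec(p^{-1/6})\|f\|^2_{H^1},
\]
with equality if $f$ is supported in $[0,L^3]$. This proves (a).

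For (b), apply the equality to the piecewise linear interpolant of $f$. Interpolation preserves $f(0)$ and does not increase $\int f'^2$. It changes the other terms, including the Wiener integral, by $O_\prec(h)$.
\end{proof}

\subsection{A variational problem}

For $\omega\in\mathbb R$ and $x\ge0$, let $K_{\omega,x}(g)=\int_0^\infty(g'^2+xg^2)-\omega g(0)^2$. Suppose that $\omega>-\sqrt x$, and let $\phi$ solve
\[
 \phi'=x-\phi^2,\qquad\phi(0)=\omega .
\]
Then $\phi$ tends monotonically to $\sqrt x$, and
\begin{equation}\label{riccati}
 K_{\omega,x}(g)-2\int\phi'g^2=\int(g'+\phi g)^2,\qquad
 \int\phi'^2=\int_\omega^{\sqrt x}(x-u^2)\,du=I_\omega(x).
\end{equation}
The function $g_*=|\phi'|^{1/2}$ satisfies $g_*'=-\phi g_*$. Hence, if $\omega\neq\sqrt x$, the number $K_{\omega,x}(g_*)$ has the sign of $\sqrt x-\omega$, and
\begin{equation}\label{extremal}
 K_{\omega,x}(g_*)^2=4I_\omega(x)\int g_*^4 .
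\end{equation}
If $\omega\le-\sqrt x<0$, the ratio $4I_\omega(x)=\frac{16}3x^{3/2}$ is approached by distant translates of $\operatorname{sech}(\sqrt x\,s)$, cut off so as to vanish at $0$.

The next lemma is a half-line inequality of Sz.-Nagy and Lieb--Thirring type; compare \cite{ELU}.

\begin{lem}\label{nagy}
If $x>\omega_+^2$ and $0\le g\in H^1$, then $K_{\omega,x}(g)\ge2\bigl(I_\omega(x)\int g^4\bigr)^{1/2}$.
\end{lem}

\begin{proof}
Replace $g\ne0$ by its largest multiple for which $g^2\le x$ everywhere and $g(0)^2\le x-\omega_+^2$. It suffices to show that $K_{\omega,x}(g)-\int g^4\ge I_\omega(x)$. Put $r=\sqrt{x-g^2}$. Since $g'^2+g^2r^2\ge\frac23|(r^3)'|$,
\[
 K_{\omega,x}(g)-\int g^4\ge\frac23\int|(r^3)'|-\omega x+\omega r(0)^2 .
\]
If $r(0)=\omega>0$, the right side is at least $\frac23(x^{3/2}-\omega^3)-\omega x+\omega^3=I_\omega(x)$. Otherwise $r$ vanishes somewhere, and the right side is at least
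\[
 \tfrac23x^{3/2}-\omega x+\tfrac23r(0)^3+\omega r(0)^2 .
\]
For $\omega\ge0$ this is at least $I_\omega(x)$, because $r(0)\ge\omega$. For $\omega<0$ its minimum over $r(0)\in[0,\sqrt x]$ is attained at $\min(-\omega,\sqrt x)$ and equals $I_\omega(x)$.
\end{proof}

\subsection{Proof of Proposition \ref{tails}}

For $f(t)=g(L^{1/3}t)$, Brownian scaling gives
\begin{equation}\label{scale}
 L^{-1/3}\bigl(\cE(f)-xL^{2/3}\|f\|^2\bigr)=-K_{\omega,x}(g)-\int Ug^2+\frac2{\sqrt{\beta L}}\int g^2\,d\hat W,
\end{equation}
where $U(s)=\min(s/L,L^{7/3})$ and $\hat W$ is a standard Brownian motion. When $\omega=-\infty$ we use this only for $g(0)=0$.

We also need a pathwise bound. Given a path $S$ with $S(0)=0$ and a mesh $d$, let $V$ be the slope of its linear interpolant on $d\mathbb Z$, and let $\Delta$ be $S$ minus that interpolant. For $\theta>0$,
\begin{equation}\label{noise}
 \int g^2dS=\int Vg^2-2\int\Delta gg'\le\theta\int g'^2+\int(V+\Delta^2/\theta)g^2 .
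\end{equation}

\emph{The bounds given by test functions.} Fix a compactly supported Lipschitz $g\ge0$. Then $\int Ug^2\to0$, and the last term of \eqref{scale} is normal with variance $4\int g^4/(\beta L)$. The probability that it lies beyond $K_{\omega,x}(g)+o(1)$, on the side away from zero, is
\[
 \exp\Bigl(-\frac{\beta L}8\,\frac{K_{\omega,x}(g)^2}{\int g^4}+o(L)\Bigr).
\]
Let $g$ approximate the functions found in and after \eqref{extremal}. Lemma \ref{form}(b) then gives the lower bound in \eqref{T1} and the upper bound in \eqref{T2}.

For \eqref{T3}, take $f(t)=g(L^{-1/3}t)$ with $g$ Lipschitz and compactly supported in $(0,y)$. W.o.p., the event in \eqref{T3} implies
\[
 \frac2{\sqrt\beta}\int f^2dW\le-L^{2/3}\int(y-s)g^2\,ds+o(1).
\]
As $g^2$ approaches $(y-s)_+$, the exponent of this Gaussian event approaches $\beta y^3/24$. If $\omega>0$, use in addition the previous test function with $x=0$, whose exponent approaches $\frac\beta2I_\omega(0)=\beta\omega^3/6$. For large $p$ the two supports are disjoint, so the two events are independent. This gives the upper bound in \eqref{T3}.

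\emph{The upper bound in \eqref{T1}.} By monotonicity we may take $\omega$ finite. Fix a small $\theta>0$ and a large $D$, and apply \eqref{noise} to $S=2\hat W/\sqrt{\beta L}$. If $d$ is small and fixed, then outside an event of probability $p^{-D}$,
\[
 |\Delta|\le\theta\ \text{ on }[0,L^3],\qquad V+\Delta^2/\theta\le L^2\le U\ \text{ on }[L^3,pL^{1/3}].
\]
Suppose also that $X_p>xL^{2/3}$. Then Lemma \ref{form}(a) provides $g\ge0$ with
\[
 (1-2\theta)\int g'^2+(x-3\theta)\int g^2-\omega g(0)^2<\int_0^{L^3}(V-\theta)_+g^2 .
\]
Lemma \ref{nagy} and the Cauchy--Schwarz inequality yield $\int_0^{L^3}(V-\theta)_+^2\ge4I'$, where $I'\to I_\omega(x)$ as $\theta\to0$.

Now $\frac{\beta L}8\int_0^{L^3}(V-\theta)_+^2$ is at most a sum of $\lceil L^3/d\rceil$ independent copies of $\frac12(N-a)_+^2$, where $N$ is standard normal and $a=\theta\sqrt{\beta Ld}/2$. For $a\ge1$ we have $\EE e^{(N-a)_+^2/2}\le1+e^{-a^2/2}$. So the exponential moment of the sum tends to $1$, and the probability is at most $2p^{-\beta I'/2}$.

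\emph{The lower bounds in \eqref{T2} and \eqref{T3}.} Apply \eqref{noise} to $S=2W/\sqrt\beta$ with $d=1$. The variables
\[
 \Xi=\sup_{t\le p}\bigl(V+\Delta^2/\theta-\theta(t\wedge L^3)\bigr)_+
\]
are tight, by a union bound over unit intervals. If $dS$ is replaced by $dS-\cV\,dt$, the form $\cE(f)$ becomes at most
\begin{equation}\label{tilt}
 w_pf(0)^2-(1-\theta)\int f'^2-\int\bigl((1-\theta)(t\wedge L^3)+\cV\bigr)f^2+\Xi\|f\|^2 .
\end{equation}

For \eqref{T2}, let $\phi$ correspond to the pair $(\omega/(1-2\theta),x)$, and take
\[
 \cV=\cV_1:=-2(1-2\theta)L^{2/3}\phi'(L^{1/3}t).
\]
By \eqref{riccati}, the expression \eqref{tilt} is at most $-\theta\int f'^2+((1-2\theta)xL^{2/3}+\Xi)\|f\|^2$.

For \eqref{T3}, take $\cV=\cV_1+\cV_2$. Here $\cV_1$ is as above with $x=0$ if $\omega>0$, and $\cV_1=0$ otherwise, while $\cV_2=(y'L^{1/3}-t)_+$ with $y'=y/(1-2\theta)$. Then \eqref{tilt} is at most $-\theta\int f'^2-((1-\theta)y'L^{1/3}-\Xi)\|f\|^2$.

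In both cases, with probability tending to one, the shifted path admits no $f$ as in Lemma \ref{form}(a). By the Cameron--Martin formula, the unshifted path admits none with probability at least $\exp(-\frac\beta8\int\cV^2-O(\sqrt L))$. Finally,
\[
 \int\cV_1^2=4(1-2\theta)^2L\,I_{\omega/(1-2\theta)}(x),\qquad\int\cV_2^2=\tfrac13y'^3L,\qquad\int\cV_1\cV_2=O(L^{2/3}).
\]
Letting $\theta\to0$ completes the proof. \qed

\section{Determination of the memory of $X_p$}\label{sec:memory}

We return to general samples, still assuming \eqref{regular}. Fix $0<\epsilon\le1/100$.

\subsection{When the lag is short}

\begin{prop}\label{short}
W.o.p., $X_q\ge X_p-1$ for all $q$ with $p\le q\le p+p^{2/3-\epsilon}$.
\end{prop}

\begin{proof}
Put $k=p^{2/3-\epsilon}$, and keep the spike equal to $\alpha_p$ for the moment. Pass from the $p\times n(p)$ corner to the $q\times n(q)$ corner in $O(k)$ steps, each adding a row or a column. Lemma \ref{spiked}(ii) applies to every corner on the way.

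Consider a step that produces the $i\times\mu$ corner, and normalize by $\mu$. The step has the form $A\mapsto A+\xi\xi^*$, where we use $Y^*TY$ for a row and $T^{1/2}YY^*T^{1/2}$ for a column. Let $\lambda\le\lambda'$ be the largest eigenvalues before and after, and let $u$ be a top unit eigenvector of $A$. Given the earlier corners, $\zeta=\mu|u^*\xi|^2$ has bounded moments of all orders, and has mean at least $1$ because $T\ge I$.

Take $z=b+\mu^{-2/3+\delta}+\sqrt{-1}\,\mu^{-2/3}$, with $b$ the edge for this corner. W.o.p.\ $\Re z\ge\lambda'$. If $\zeta\ne0$, then $\lambda'>\lambda$ and $\xi^*(\lambda'-A)^{-1}\xi=1$. For every eigenvalue $s$ of $A$ we have $(\lambda'-s)^{-1}\ge\Re(z-s)^{-1}$. Therefore
\[
 \frac{|u^*\xi|^2}{\lambda'-\lambda}\le\Re\bigl(1+\xi^*(A-z)^{-1}\xi\bigr)+\mu^{2/3}|u^*\xi|^2 .
\]
By Schur's formula, $1+\xi^*(A-z)^{-1}\xi$ equals $-1/G_{ii}$ for a row and $-1/(zG_{\mu\mu})$ for a column. Since $\delta$ is arbitrary, \eqref{Pi} and \eqref{entry} give
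\[
 \mu(\lambda'-\lambda)\ge a\zeta-O_\prec(p^{-1/3}),\qquad
 a=\begin{cases}1+\sqrt{\mu/i}&\text{for a row,}\\1+\sqrt{i/\mu}&\text{for a column.}\end{cases}
\]
This is also true when $\zeta=0$. In the same step, $(\sqrt i+\sqrt\mu)^2$ increases by $a+O(1/p)$.

Sum over the steps and apply Burkholder's inequality to the centered $\zeta$'s. The unnormalized largest eigenvalue minus $(\sqrt i+\sqrt\mu)^2$ then decreases in total by at most
\[
 O_\prec(\sqrt k+kp^{-1/3})=O_\prec(p^{1/3-\epsilon/2}).
\]
Changing the spike to $\alpha_q$ costs at most $Cp|\alpha_q-\alpha_p|\le C+CLkp^{-1/3}$. Finally, the scale $n\sigma_p\asymp p^{1/3}$ changes by a factor $1+O(k/p)$, and $X_p\prec1$.
\end{proof}

\subsection{When the lag is long}

Let $\cF_l$ be the $\sigma$-field generated by the first $l$ rows of the infinite array. From now on $k=k(p)=\lceil p^{2/3+\epsilon}\rceil$ and $\cF=\cF_{p-k}$. Let $X_p^\pm$ have the law of $X_p$ for Gaussian samples, with $w_p$ replaced by $w_p\pm1$. Call the corresponding spikes $\alpha^\pm$. If $\alpha_p=1$, we take $\alpha^\pm=1$ instead.

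\begin{prop}\label{long}
Let $|x|\le L$ and $D>0$. W.o.p.,
\begin{align*}
 \tfrac12\PP(X_p^->x+2)-p^{-D}&\le\PP(X_p>x\mid\cF)\le2\PP(X_p^+>x-2)+p^{-D},\\
 \tfrac12\PP(X_p^+\le x-2)-p^{-D}&\le\PP(X_p\le x\mid\cF)\le2\PP(X_p^-\le x+2)+p^{-D}.
\end{align*}
\end{prop}

In particular, Proposition \ref{tails} holds for all the samples that we consider.

Let $\hat X_p$ be the value of $X_p$ after the last $k$ rows are replaced by independent Gaussian rows. Proposition \ref{long} follows at once from Lemmas \ref{swap} and \ref{couple} below.

\begin{lem}\label{swap}
For $|x|\le2L$, w.o.p.,
\[
 \PP(X_p>x\mid\cF)\le2\PP(\hat X_p>x-1\mid\cF)+p^{-D},\qquad
 \PP(X_p\le x\mid\cF)\le2\PP(\hat X_p\le x+1\mid\cF)+p^{-D}.
\]
The same holds with $X_p$ and $\hat X_p$ exchanged.
\end{lem}

\begin{proof}
Replace the $kn$ entries one at a time. Section \ref{sec:KY} applies uniformly to all the intermediate matrices. Put
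\[
 \delta=\tfrac1{200},\quad\eta=n^{-2/3-\delta},\quad\ell=n^{-2/3-\delta/2},\quad\varrho=n^{-2/3+\delta/10},\quad E_*=b+\varrho .
\]
For $|E-b|\le3L\sigma_p$, let
\[
 \cN=\frac1\pi\int_E^{E_*}\Im\tr R(y+i\eta)\,dy .
\]
The following two statements hold w.o.p. If $s_1\ge E+\ell$, then $\cN\ge3/4$. If $s_1\le E-\ell$, then by rigidity and interlacing
\[
 \cN\le\sum_l\frac{\eta(E_*-E)}{(E-s_l)(E_*-s_l)}\le\frac{C\eta\varrho^2}\ell\sum_l\frac1{(E_*-s_l)^2}\le\frac{C\eta}\ell\,n\varrho^{3/2}\le\frac14 .
\]
Let $F$ be smooth and nondecreasing, equal to $0$ below $1/3$ and to $1$ above $2/3$. Then $F(\cN)$ lies w.o.p.\ between the indicators of $\{s_1>E+\ell\}$ and $\{s_1>E-\ell\}$.

Let $t=Y_{i\mu}$ be the entry being replaced, so that $i\ne1$. Every derivative of $\tr R$ in $t,\bar t$ of order $1$, $2$ or $3$ is a sum of boundedly many terms $\pm\sum_\nu G_{\nu a}\cdots G_{a'\nu}$, in which all indices other than $\nu$ lie in $\{i,\mu\}$. By \eqref{ward} and \eqref{entry}, the corresponding derivative of $\cN$ is
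\[
 O_\prec(\varrho\,\eta^{-1}n^{-1/3+4\delta})=O_\prec(n^{-1/3+6\delta}).
\]
This bound persists when $t$ is moved along the segment to $0$. Indeed $t\prec n^{-1/2}$, so the resolvent identity multiplies the two relevant rows or columns of $G$ by a $2\times2$ matrix $I+o(1)$. In particular, $\cN$ changes by $o(1)$ along the segment. Hence all derivatives of $F(\cN)$ vanish there unless $|s_1-E|<\ell$.

Expand $F(\cN)$ about $t=0$ to second order. Since two moments match, the polynomial part has the same conditional expectation before and after the replacement. W.o.p.\ the remainder is at most
\[
 n^{-3/2-1/3+7\delta}\,\mathbf 1\{|s_1-E|<\ell\},
\]
and it is always at most $n^C|t|^3$. Note that $kn\cdot n^{-11/6+7\delta}=o(n^{-1/10})$.

Let $P^*(E)$ and $P_*(E)$ be the maximum and the minimum of $\PP(s_1>E\mid\cF)$ over all the matrices in the sequence. Summing over the replacements, we obtain w.o.p.
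\[
 P^*(E+\ell)\le P_*(E-\ell)+n^{-1/10}P^*(E-\ell)+p^{-D-1}.
\]
Iterate this $J=\lceil10D+10\rceil$ times. As $P_*$ is nonincreasing, we get $P^*(E)\le2P_*(E-2J\ell)+p^{-D}$. Since $2J\ell\le\sigma_p$, this proves both statements about upper tails. For lower tails, use $1-F$ and shift $E$ in the opposite direction.
\end{proof}

Now suppose that the last $k$ rows of $Y$ are Gaussian. Call them $Y_2$, and write $Y^*TY=A+Y_2^*Y_2$. Put $c'=(p-k)/n$.

\begin{lem}\label{overlap}
Let $\alpha$ be as in Lemma \ref{spiked}(ii), and let $v$ be a top unit eigenvector of $A+Y_2^*Y_2$. Let $u$ be an $\cF$-measurable unit eigenvector of $A$, with eigenvalue $\lambda$. On the event $\lambda\le b(c')+n^{-2/3+\epsilon}$, we have $|u^*v|^2\prec n^{-\epsilon}$.
\end{lem}

\begin{proof}
Take $z=b+i\eta$ with $\eta=n^{-2/3}$. Below, $i$ and $j$ run over the last $k$ rows, and an index $u$ denotes the component along $u$ in the second block. Given $\cF$, the vector $g=Y_2u$ is Gaussian with covariance $I/n$ and is independent of $Y_2(I-uu^*)$. From $u^*R(A+Y_2^*Y_2-z)u=1$ we get
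\begin{equation}\label{self}
 1=(\lambda-z)G_{uu}+\sum_iG_{ui}g_i .
\end{equation}
Moreover,
\[
 \partial_{\bar g_j}G_{ui}=-G_{uu}G_{ji},\qquad\partial_{g_j}G_{ui}=-G_{uj}G_{ui},
\]
and in the real case the derivative in $g_j$ is the sum of the two. By \eqref{ward}, and by \eqref{entry} with arbitrarily small $\delta$,
\[
 |G_{uu}|\le n^{2/3},\qquad\sum_i|G_{ui}|^2\prec kn^{1/3}\asymp n^{1+\epsilon},\qquad\sum_{i,j}|G_{ji}|^2\prec k+k^2n^{-2/3}\asymp n^{2/3+2\epsilon}.
\]
As $\|G\|\le C/\eta$, these bounds pass to all moments.

We use Meyer's inequality \cite[Section 1.5]{N}. For a standard Gaussian vector $N$, a smooth vector field $\Phi$ and $1<q<\infty$, it states that
\[
 \|N\cdot\Phi-\operatorname{div}\Phi\|_q\le C_q\bigl(\|\,|\Phi|\,\|_q+\|\,|\nabla\Phi|_{HS}\|_q\bigr),
\]
with $C_q$ independent of the dimension. Apply it to the real coordinates of $\sqrt n\,g$. The result is
\[
 \sum_iG_{ui}g_i=-\frac{G_{uu}}n\sum_iG_{ii}-\frac{2-\beta}n\sum_iG_{ui}^2+O_\prec(n^\epsilon).
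\]
The second sum on the right also contributes $O_\prec(n^\epsilon)$. By \eqref{Pi} and \eqref{entry}, equation \eqref{self} becomes
\[
 \Bigl(\lambda-b(c_p)+\frac knb'(c_p)+O_\prec(n^{-2/3+\epsilon})\Bigr)G_{uu}=O_\prec(n^\epsilon).
\]
The function $b$ is strictly concave, so
\[
 b(c')-b(c_p)+\frac knb'(c_p)\le-\frac{k^2}{Cn^2}\asymp-n^{-2/3+2\epsilon}.
\]
On the stated event we conclude that $|G_{uu}|\prec n^{2/3-\epsilon}$. Hence $|u^*v|^2\le\eta^{-1}|s_1-z|^2\Im G_{uu}\prec n^{-\epsilon}$.
\end{proof}

\begin{lem}\label{couple}
The variables $X_p^\pm$ can be realized independently of $\cF$ so that, w.o.p., $X_p^--1\le\hat X_p\le X_p^++1$.
\end{lem}

\begin{proof}
Write $A=O\Lambda O^*$, with $O$ orthogonal or unitary and $\Lambda=\diag(\lambda_1\ge\lambda_2\ge\cdots)$. Then $\Gamma=Y_2O$ is Gaussian and independent of $\cF$, and $s_1$ is the largest eigenvalue of $\Lambda+\Gamma^*\Gamma$. Define $\Lambda^\pm$ in the same way from fresh Gaussian $(p-k)\times n$ matrices with spikes $\alpha^\pm$. Let $s^\pm$ be the largest eigenvalue of $\Lambda^\pm+\Gamma^*\Gamma$. After centering and scaling, $s^\pm$ has the law of $X_p^\pm$, and it is independent of $\cF$.

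If $v$ is a top unit eigenvector of $\Lambda+\Gamma^*\Gamma$, the variational principle gives
\begin{equation}\label{vp}
 s_1-s^+\le\sum_l(\lambda_l-\lambda_l^+)|v_l|^2 .
\end{equation}
The terms with $l>(p-k)\wedge n$ vanish. For the other $l\ge2$, rigidity and interlacing give $|\lambda_l-\lambda_l^+|\prec n^{-2/3}\hat l^{-1/3}$, and Lemma \ref{overlap} gives $|v_l|^2\prec n^{-\epsilon}$. Use the latter bound for $\hat l\le n^{\epsilon/2}$, and $\sum|v_l|^2=1$ for the rest. These terms then contribute $O_\prec(n^{-2/3-\epsilon/6})$. If $\alpha_p=1$, the same argument covers $l=1$.

If $\omega$ is finite, the spike is supercritical for the smaller matrix, since $\alpha_p-1-\sqrt{c'}\asymp n^{-1/3+\epsilon}$. Apply Lemma \ref{spiked}(i) to both $(p-k)\times n$ matrices, with $\gamma=(\alpha_p+\alpha^+)/2$. It gives $\lambda_1<\psi_{c'}(\gamma)<\lambda_1^+$ w.o.p., so the first term of \eqref{vp} is not positive.

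Thus $s_1\le s^++\sigma_p$ w.o.p. The same argument with $(\Lambda^-,\Lambda)$ in place of $(\Lambda,\Lambda^+)$ gives $s^-\le s_1+\sigma_p$.
\end{proof}

\section{Proof of Theorems \ref{thm1}, \ref{thm2} and \ref{thm3}}\label{sec:proof}

\subsection{When the spike is near or below $1+\sqrt c$}

Assume \eqref{regular} first. Let $\mathcal A_p$ be one of the events in \eqref{T1}--\eqref{T3}, now for general samples, and let $p^{-\gamma+o(1)}$ be the probability given there. We claim that, almost surely, $\mathcal A_p$ occurs finitely often if $\gamma>1/3$ and infinitely often if $\gamma<1/3$.

Let $\gamma>1/3$. Choose $a\in(1,3)$ with $a\gamma>1$, and put $p_j=\lceil j^a\rceil$. For small $\epsilon$ and large $j$ we have $p_{j+1}-p_j\le p_j^{2/3-\epsilon}$. By Proposition \ref{short}, almost surely for large $j$,
\[
 X_{p_j}-1\le X_q\le X_{p_{j+1}}+1,\qquad p_j\le q\le p_{j+1}.
\]
So $\mathcal A_q$ forces the corresponding event at $p_j$ or $p_{j+1}$, with its threshold relaxed by $2$. By Propositions \ref{tails} and \ref{long}, that event has probability $j^{-a\gamma+o(1)}$, which is summable.

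Let $\gamma<1/3$. Choose $a>3$ with $a\gamma<1$, and again put $p_j=\lceil j^a\rceil$. For small $\epsilon$ and large $j$ we have $p_{j+1}-k(p_{j+1})\ge p_j$. Hence $\mathcal A_{p_j}$ belongs to $\mathcal G_j=\cF_{p_{j+1}-k(p_{j+1})}$. By the same two propositions, almost surely
\[
 \PP(\mathcal A_{p_j}\mid\mathcal G_{j-1})\ge j^{-a\gamma-o(1)}
\]
for large $j$. The sum diverges, and L\'evy's conditional Borel--Cantelli lemma completes the proof of the claim.

The equation $\gamma=1/3$ reads $I_\omega(x)=2/(3\beta)$ in \eqref{T1} and \eqref{T2}, and $y^3=8/\beta-4\omega_+^3$ in \eqref{T3}. This proves Theorem \ref{thm1} under \eqref{regular}, for $\omega\ne\omega^*$.

For the general case we use, as in \cite{BS}, that $s_1^{(p)}$ is nondecreasing in $\alpha_p$. If $\omega$ is finite, compare with the sequences $w_p=(\omega\pm\theta)L^{1/3}$ and let $\theta\to0$. All the constants are continuous, and $x_-(\omega^*)=0$, so this also covers $\omega=\omega^*$. If $\omega=-\infty$, compare with $\alpha_p=1$ and with $w_p=\omega_*L^{1/3}$, for which the constants coincide. Theorem \ref{thm1} is proved.

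Since $c_p=c+O(1/p)$, a fixed $\alpha<1+\sqrt c$ has $\omega=-\infty$, and $\alpha=1+\sqrt c$ has $\omega=0$. This gives Theorem \ref{thm2}. \qed

\subsection{When $\alpha>1+\sqrt c$}

Let $y^*$ be the first row of $Z_p$, and write $n^{-1}Z_p^*T_pZ_p=H_p+\alpha yy^*/n$. Put $\psi=\psi_c(\alpha)$ and $R_p=(\psi-H_p)^{-1}$. Differentiating $m(\psi_{c_p}(\alpha))=-1/\alpha$ shows that $m'(\psi)\to1/(\alpha^2\psi')$. By Proposition \ref{local}, almost surely for large $p$,
\begin{equation}\label{Rp}
 \|R_p\|\le C,\quad\tr R_p=\frac n\alpha+O(p^{1/4}),\quad\max_\mu\Bigl|(R_p)_{\mu\mu}-\frac1\alpha\Bigr|\to0,\quad\frac1n\tr R_p^2\to\frac1{\alpha^2\psi'} .
\end{equation}
If matrices are extended by zeros, then also
\begin{equation}\label{HS}
 |R_q-R_p|_{HS}^2\le C(q-p),\qquad p\le q\le2p .
\end{equation}
Indeed, the added rows and columns change the resolvent by a bounded matrix of rank $O(q-p)$. The change of normalization contributes $O((q-p)/p)$ in operator norm.

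From now on we condition on all rows but the first. For Hermitian $A$ of bounded norm, put $Q(A)=y^*Ay-\tr A$, and let $Q_p=Q(R_p)$. The Hanson--Wright inequality \cite{RV} states that
\begin{equation}\label{HW}
 \PP\bigl(|Q(A)|>C(|A|_{HS}\sqrt u+u)\bigr)\le Ce^{-u},\qquad u\ge1.
\end{equation}
We know from \cite{BS} that $s_1\to\psi$, and so $y^*(s_1-H_p)^{-1}y=n/\alpha$ for large $p$. The resolvent identity, \eqref{Rp} and \eqref{HW} now give, almost surely,
\[
 n(s_1-\psi)=(\alpha^2\psi'+o(1))\bigl(Q_p+O(p^{1/4})\bigr).
\]
Furthermore,
\[
 \operatorname{Var}Q_p=\frac2\beta\tr R_p^2+\kappa_4\sum_\mu(R_p)_{\mu\mu}^2=(\tau^2+o(1))n,\qquad\tau^2=\frac2{\beta\alpha^2\psi'}+\frac{\kappa_4}{\alpha^2}.
\]
Here $\tau>0$, because $\kappa_4\ge-2/\beta$ and $\psi'<1$. It remains to prove that $\limsup\pm Q_p/\ell_p=1$, where $\ell_p=\tau\sqrt{2n\log\log n}$.

We first record a normal approximation. Let $A$ be $n\times n$, with bounded norm and $\operatorname{Var}Q(A)\asymp n$. Let $S$ be its strictly lower triangular part, so that $\|S\|\le C\log n$. Then $Q(A)$ is the sum of the martingale differences
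\[
 A_{\mu\mu}(|y_\mu|^2-1)+2\Re\bigl(\bar y_\mu(Sy)_\mu\bigr),
\]
whose fourth moments are bounded. The sum of their conditional variances is a constant, plus a linear form in $Sy$ with bounded coefficients, plus $\frac4\beta\|Sy\|^2$. Its variance is therefore $O(n\log^4n)$. For a martingale of unit variance, the Heyde--Brown theorem \cite{HB} bounds the Kolmogorov distance to the normal law by $C(M_4+V_2)^{1/5}$. Here $M_4$ is the sum of the fourth moments, and $V_2$ is the variance of the sum of the conditional variances. So the normalized $Q(A)$ is within $O(n^{-1/6})$ of a standard normal.

For the upper bound, take $p_j=\lceil(1+\theta)^j\rceil$. By the normal approximation, the probabilities $\PP(|Q_{p_j}|>(1+\theta)\ell_{p_j})$ are summable. Subdivide $[p_j,p_{j+1}]$ dyadically, and apply \eqref{HS} and \eqref{HW} with $u=2\log j+r$ to the $2^r$ increments at level $r$. Outside an event of probability $Cj^{-2}$,
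\[
 \max_{p_j\le q\le p_{j+1}}|Q_q-Q_{p_j}|\le C\sqrt{\theta p_j\log j}+C\log^3p_j .
\]
Letting $\theta\to0$ gives $\limsup|Q_p|/\ell_p\le1$.

For the lower bound, take $p_j=\lceil\theta^{-j}\rceil$. Let $A_j$ be $R_{p_j}$ with its first $n(p_{j-1})$ rows and columns set to zero. The variables $Q(A_j)$ are independent, and $|R_{p_j}-A_j|_{HS}^2\le C\theta p_j$. By \eqref{HW}, almost surely $|Q_{p_j}-Q(A_j)|\le C\sqrt\theta\,\ell_{p_j}$ for large $j$. The normal approximation gives, for either sign and large $j$,
\[
 \PP\bigl(\pm Q(A_j)>(1-C\sqrt\theta)\ell_{p_j}\bigr)\ge1/j .
\]
The second Borel--Cantelli lemma, followed by $\theta\to0$, finishes the proof of Theorem \ref{thm3}. \qed

\end{document}
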